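# Lipschitz pseudo-monotone equilibrium problems are as hard for first-order methods as non-monotone problems with a dual solution

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the worst-case, dimension-free number of function values and subgradients needed to find an $\varepsilon$-solution of a pseudo-monotone equilibrium problem. The feasible set is an arbitrary closed convex subset of a Hilbert space, of diameter at most $D$. On this set the equilibrium function is pseudo-monotone and $K$-Lipschitz in its first variable. It is convex and $M$-Lipschitz in its second variable, with $M\le K$. When $MD/\varepsilon$ exceeds an absolute constant, the complexity is of order $(KD/\varepsilon)^2(MD/\varepsilon)^2$, for deterministic and randomized methods alike. A projection method attains this order whenever the dual problem has a solution, so pseudo-monotonicity brings no further gain. Monotone problems, in contrast, need only $O((MD/\varepsilon)^2\log^3(KD/\varepsilon))$ subgradients. We also prove that approximating the dual problem admits no dimension-free bound, even for variational inequalities that are Lipschitz and pseudo-monotone on their feasible sets.

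**Keywords** Pseudo-monotone equilibrium problems · Dual equilibrium problems · Projection methods · Oracle complexity · Lower bounds

## 1 Introduction

Consider a real Hilbert space $\mathcal H$, a nonempty closed convex set $C\subset\mathcal H$, and a function $f:C\times\mathcal H\to\mathbb R$ that vanishes on the diagonal and is convex in its second variable. The equilibrium problem [4, 10] asks for $x^*\in C$ with

$$f(x^*,y)\ge 0\quad\forall y\in C, \tag{1.1}$$

and its dual, or Minty, problem asks for $x^*\in C$ with

$$f(y,x^*)\le 0\quad\forall y\in C. \tag{1.2}$$

We write $S_E$ and $S_D$ for the two solution sets. The function $f$ is *monotone* on $C$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$. It is *pseudo-monotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in C$.

Pseudo-monotonicity is the usual hypothesis for extragradient methods [13]. Strodiot, Vuong and Nguyen [16], extending work of Ye and He [18] on variational inequalities, showed that it is not needed for convergence: under their continuity assumptions, $S_D\ne\emptyset$ is enough. Further methods of this kind appear in [8, 9]. These convergence theorems do not say what is lost by dropping pseudo-monotonicity. One might expect a large loss, since pseudo-monotonicity constrains every pair of feasible points, whereas $S_D\neq\emptyset$ concerns a single unknown point.

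Complexity results are available mainly for variational inequalities and inclusions. Dang and Lan [7] bound the number of extragradient steps for Lipschitz and Hölder operators under an assumption of dual type. Anagnostides et al. [2] solve Lipschitz variational inequalities with $S_D\ne\emptyset$ in time polynomial in the dimension and $\log(1/\varepsilon)$, and Soleymani et al. [14] obtain a related result with a resolvent oracle. It is also shown in [2] that approximating a *dual* solution can take exponentially many evaluations, but the examples are not pseudo-monotone. We know of no published result that determines the complexity of pseudo-monotone equilibrium problems.

We show that, for first-order methods, nothing is lost. Suppose that $C$ has diameter at most $D$ and that $f$ has Lipschitz constants $K$ and $M\le K$ in its two variables. Set

$$\kappa=KD/\varepsilon,\qquad \mu=MD/\varepsilon .$$

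For $\mu$ above an absolute constant, the worst-case numbers of first-order oracle calls are as follows, up to absolute factors.

| Task | $f$ monotone | $f$ pseudo-monotone | $S_D\ne\emptyset$ |
|---|---|---|---|
| (1.1) within $\varepsilon$ | between $\mu^2$ and $\mu^2\log^3\kappa$ | $\kappa^2\mu^2$ | $\kappa^2\mu^2$ |
| (1.2) within $\varepsilon$ | $\mu^2$ | infinite | infinite |

For fixed $K,M,D$, the cost of solving (1.1) thus rises from about $\varepsilon^{-2}$ to $\varepsilon^{-4}$, and the whole rise occurs between monotonicity and pseudo-monotonicity. The second row shows that the equality $S_E=S_D$, valid for continuous pseudo-monotone problems, gives no dimension-free way to solve (1.2) approximately.

Our contribution is the two lower bounds in the middle column. They hold for randomized methods. They are worst cases over the dimension and the feasible set, with pseudo-monotonicity imposed on $C$, as in [16]. The upper bounds adapt known techniques and are proved here to make the comparison complete.

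The hard problems present many nonsmooth convex minimization tasks one after another. Each task uses a maximum of affine functions of Nemirovski's type [11, 12]. Two new ingredients join the tasks: a weighting rule that preserves pseudo-monotonicity, and a feasible set made of flows in trees, on which the weights vary slowly enough.

Section 2 fixes the oracle model, and Sect. 3 gives the upper bounds. The hard problems are built in Sect. 4 and used in Sect. 5 to prove the lower bounds.

## 2 Preliminaries

We denote by $P_X$ the projection onto a closed convex set $X$ and by $B(x,r)$ a closed ball, and we put $s_+=\max\{s,0\}$. Throughout, $0<M\le K$, $\mu\ge1$, and the following conditions hold:

- $(A_1)$ $C$ has diameter at most $D$, and $f(x,x)=0$ for all $x\in C$;
- $(A_2)$ $f(x,\cdot)$ is convex and $M$-Lipschitz on $\mathcal H$ for all $x\in C$;
- $(A_3)$ $f(\cdot,y)$ is $K$-Lipschitz on $C$ for all $y\in C$.

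The errors in (1.1) and (1.2) are measured by

$$\operatorname{Gap}(x)=\sup_{y\in C}\,[-f(x,y)],\qquad \operatorname{Gap}^*(x)=\sup_{y\in C}f(y,x).$$

**Definition 2.1** A *first-order method* is given $\mathcal H,C,K,M,D,\varepsilon$. It learns about $f$ through an oracle which, called at $(x,y)\in C\times C$, returns $f(x,y)$ and a subgradient $g\in\partial_2f(x,y)$ of $f(x,\cdot)$ at $y$. The method may be randomized, and all other computations are free.

For a class $\mathcal F$ of problems, $N(\mathcal F)$ is the least $N$ for which some method makes at most $N$ calls and returns $x\in C$ with $\operatorname{Gap}(x)\le\varepsilon$ with probability at least $1/2$, for every problem in $\mathcal F$ and every such oracle. The number $N^*(\mathcal F)$ is defined in the same way with $\operatorname{Gap}^*$.

Let $\mathcal M$, $\mathcal P$ and $\mathcal D$ be the classes of problems satisfying $(A_1)$–$(A_3)$ for which, respectively, $f$ is monotone on $C$, $f$ is pseudo-monotone on $C$, and $S_D\ne\emptyset$. The following known fact (see [3]) gives $\mathcal M\subset\mathcal P\subset\mathcal D$.

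**Proposition 2.1** *If $f$ is pseudo-monotone on $C$, then $S_E=S_D\neq\emptyset$.*

*Proof* The sets $\{x\in C: f(y,x)\le0\}$, $y\in C$, are weakly compact. Given finitely many $y_i\in C$, Ky Fan's inequality [10] on their convex hull provides $x$ with $f(x,y_i)\ge0$, and hence $f(y_i,x)\le0$, for all $i$. So $S_D\ne\emptyset$. Clearly $S_E\subset S_D$.

Conversely, let $x\in S_D$, $y\in C$ and $z=x+s(y-x)$ with $0<s<1$. Then $0\le(1-s)f(z,x)+sf(z,y)\le sf(z,y)$. Dividing by $s$ and letting $s\to0$ gives $f(x,y)\geq 0$. □

We also need two elementary facts.

**Proposition 2.2** *Let $X$ be closed and convex with $z^1\in X\subset B(z^1,R)$. If $\|g^t\|\le M$ and $z^{t+1}=P_X(z^t-\gamma g^t)$ with $\gamma=R/(M\sqrt T)$, then*

$$\frac1T\sum_{t=1}^T\langle g^t,z^t-y\rangle\le\frac{MR}{\sqrt T}\quad\forall y\in X.$$

*Proof* Sum the inequalities $2\gamma\langle g^t,z^t-y\rangle\le\|z^t-y\|^2-\|z^{t+1}-y\|^2+\gamma^2M^2$. □

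**Proposition 2.3** *A continuous function on a convex set is $K$-Lipschitz if it is $K$-Lipschitz on each member of a finite cover of that set.*

*Proof* By continuity the members may be taken relatively closed. Along a segment, move from the current point to the last point of an unused member containing it. Unless the end has been reached, the new point lies in another unused member. Add the resulting finitely many estimates. □

## 3 Two algorithms

The first algorithm separates and projects, as in [15, 16]. The linesearch is replaced by subgradient steps in a small ball, whose cuts are averaged. Such local averaging is familiar from nonsmooth nonconvex minimization [6, 19].

#### Algorithm 1

**Step 0** Choose $x^0\in C$. Set $\delta=\varepsilon/(2K)$, $T=\lceil16\mu^2\rceil$ and $k=0$.

**Step 1** Put $X_k=C\cap B(x^k,\delta)$ and $z^1=x^k$. For $t=1,\dots,T$, obtain $g^t\in\partial_2f(z^t,z^t)$ and set $z^{t+1}=P_{X_k}\big(z^t-\delta g^t/(M\sqrt T)\big)$.

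**Step 2** Define $\ell_k(y)=\frac1T\sum_{t}\langle g^t,y-z^t\rangle$ and $C_k=\{y\in C:\ell_k(y)\le0\}$. Compute $x^{k+1}=P_{C_k}(x^k)$.

**Step 3** If $\|x^{k+1}-x^k\|\le\delta/2$, return $x^k$. Otherwise increase $k$ by one and repeat from Step 1.

**Theorem 3.1** *On every problem in $\mathcal D$, Algorithm 1 returns a point with $\operatorname{Gap}\le\varepsilon$ after at most $\lceil16\kappa^2\rceil\lceil16\mu^2\rceil$ calls.*

*Proof* For $y\in C$ we have

$$\ell_k(y)\le\frac1T\sum_tf(z^t,y)\le f(x^k,y)+K\delta. \tag{3.1}$$

The first inequality gives $S_D\subset C_k$. Hence, for $x^*\in S_D$,

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\|x^{k+1}-x^k\|^2 .$$

The test in Step 3 therefore fails fewer than $4D^2/\delta^2=16\kappa^2$ times.

Suppose that the test succeeds. Let $y\in C$ and $s=\delta/(2D)$. The point $u=x^{k+1}+s(y-x^{k+1})$ lies in $X_k$, and $\ell_k(x^{k+1})\le0$. By Proposition 2.2,

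$$-M\delta/\sqrt T\le\ell_k(u)\le s\,\ell_k(y).$$

So $\ell_k(y)\ge-2MD/\sqrt T\ge-\varepsilon/2$, and (3.1) gives $f(x^k,y)\ge-\varepsilon$. □

For monotone problems, the factor $\kappa^2$ can be replaced by a logarithmic one. We use the recursive regularization of Allen-Zhu [1], which Chen and Luo [5] adapted to minimax problems.

#### Algorithm 2

**Step 0** Choose $v^0\in C$. Set $J=\lceil\log_2(2\kappa)\rceil$, $\rho=\varepsilon/(12JD)$ and $T=\lceil4M^2/\rho^2\rceil$. Put $r_i=2^{-i}D$ and $\beta_i=\rho/r_i$ for $i\ge0$. Set $j=1$.

**Step 1** Put $\Lambda=\sum_{i=1}^j\beta_i$, $v=\Lambda^{-1}\sum_{i=1}^j\beta_iv^{i-1}$, $X=C\cap B(v,M/\Lambda)$ and $x^1=v$. For $t=1,\dots,T-1$, obtain $g^t\in\partial_2f(x^t,x^t)$ and set

$$x^{t+1}=P_X\Big(x^t-\frac{g^t+\Lambda(x^t-v)}{\Lambda(t+1)}\Big).$$

**Step 2** Set $v^j=x^T$. If $j=J$, return $v^J$. Otherwise increase $j$ by one and repeat from Step 1.

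**Theorem 3.2** *On every problem in $\mathcal M$, Algorithm 2 returns a point with $\operatorname{Gap}\le\varepsilon$ after at most $576J^3\mu^2$ calls. Moreover, $N^*(\mathcal M)\le\lceil\mu^2\rceil$.*

*Proof* Let $f_j(x,y)=f(x,y)+\sum_{i\le j}\beta_i\langle x-v^{i-1},y-x\rangle$. This function is monotone, so its equilibrium problem has a solution $z^j$ by Proposition 2.1.

Consider stage $j$. From $f_j(z^j,v)\ge0$ we get $\Lambda\|z^j-v\|^2\le M\|z^j-v\|$, so $z^j\in X$. The vector $G^t=g^t+\Lambda(x^t-v)$ satisfies $\|G^t\|\le2M$ and

$$\langle G^t,x^t-z^j\rangle\ge-f_j(x^t,z^j)\ge f_j(z^j,x^t)+\Lambda\|x^t-z^j\|^2\ge\Lambda\|x^t-z^j\|^2 .$$

Consequently

$$\|x^{t+1}-z^j\|^2\le\frac{t-1}{t+1}\|x^t-z^j\|^2+\frac{4M^2}{\Lambda^2(t+1)^2}.$$

By induction, $\|x^t-z^j\|^2\le4M^2/(\Lambda^2t)$. Hence $\|v^j-z^j\|\le\rho/\beta_j=r_j$.

For $1\le j<J$ we have $f_j(z^{j+1},z^j)\le0\le f_{j+1}(z^{j+1},z^j)$. Thus $\langle z^{j+1}-v^j,z^j-z^{j+1}\rangle\ge0$, which gives $\|z^{j+1}-v^j\|\le r_j$. This last bound also holds for $j=0$. It follows that $\|v^{j+1}-v^j\|\le\frac32r_j$, and by summation $\|z^J-v^{i-1}\|\le6r_i$ for $1\le i\le J$. Therefore, for $y\in C$,

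$$f(v^J,y)\ge f(z^J,y)-Kr_J\ge-6J\rho D-Kr_J\ge-\varepsilon .$$

The number of calls is $J(T-1)\le576J^3\mu^2$.

For the last assertion, apply Proposition 2.2 with $X=C$, $R=D$, $T=\lceil\mu^2\rceil$ and $g^t\in\partial_2f(z^t,z^t)$. The mean $\bar z$ of these iterates satisfies $f(y,\bar z)\le-\frac1T\sum_tf(z^t,y)\le\varepsilon$ for all $y\in C$. □

## 4 A class of hard pseudo-monotone problems

Fix integers $m\ge4$ and $n\ge2$. A *node* is a word of length between $1$ and $m$ in the letters $1,\dots,n$, and a *leaf* is a word of length $m$. We write $\tau\preceq\sigma$ when $\tau$ is a prefix of $\sigma$, and $\sigma|k$ for the prefix of length $k$.

We first embed flows in this tree into a Euclidean space. The embedding is chosen so that the flow into a leaf varies much more slowly than the flow through an inner node.

**Proposition 4.1** *Let $0<\eta<1$. There are a Euclidean space $E$ of dimension $O(m^3\eta^{-2}\log n)$, vectors $e_\sigma\in E$ indexed by the leaves, and linear forms $p_\tau$ on $E$ indexed by the nodes, such that*

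$$\|e_\sigma\|\le2,\qquad\|p_\tau\|\le\sqrt m,\qquad\|p_\sigma\|\le1,\qquad|p_\tau(e_\sigma)-\mathbf 1_{\tau\preceq\sigma}|\le\eta$$

*for all nodes $\tau$ and leaves $\sigma$.*

*Proof* In a space of the stated dimension there are unit vectors $v_\tau$, one for each node, with $|\langle v_\tau,v_{\tau'}\rangle|\le\eta/(2m)$ for $\tau\ne\tau'$. Indeed, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

Put $c_\tau=1$ for leaves and $c_\tau=m^{-1/2}$ for other nodes. Define $e_\sigma=\sum_{\tau\preceq\sigma}c_\tau v_\tau$ and $p_\tau=c_\tau^{-1}\langle v_\tau,\cdot\rangle$. The estimates follow from $\sum_{\tau\preceq\sigma}c_\tau^2\le2$ and $\sum_{\tau\preceq\sigma}c_\tau\le2\sqrt m$. □

A *flow* is a family $\lambda=(\lambda_\sigma)$ of nonnegative numbers indexed by the leaves. We set

$$|\lambda|=\sum_\sigma\lambda_\sigma,\qquad z(\lambda)=\sum_\sigma\lambda_\sigma e_\sigma,\qquad\pi_\tau(\lambda)=\sum_{\sigma\succeq\tau}\lambda_\sigma .$$

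Then $\pi_{\sigma|1}(\lambda)\ge\dots\ge\pi_{\sigma|m}(\lambda)\ge0$ for every leaf $\sigma$, and

$$|p_\tau(z(\lambda))-\pi_\tau(\lambda)|\le\eta|\lambda|. \tag{4.1}$$

A single minimization task is described by the following convex functions on $\mathbb R^m$:

$$\chi_k(p)=\max_{1\le i\le k}\Big(5-\frac im-2p_i\Big),\qquad\chi(p)=\max\{3-p_m,\ \chi_m(p)\}.$$

**Proposition 4.2** *Let $\pi_1\ge\dots\ge\pi_m\ge0$ and $|p_i-\pi_i|\le1/(8m)$ for all $i$. Then:*

(i) *$\chi(p)\le5$;*

(ii) *if $p_m\ge2$, then $\chi(p')=3-p'_m$ for all $p'$ near $p$;*

(iii) *if $\pi_k<1/(4m)$, then $\chi=\chi_k$ near $p$.*

*Proof* Part (i) follows from $p_i\ge-1/(8m)$. For (ii), note that $p_i\ge p_m-1/(4m)$. Hence $5-i/m-2p_i<5-2p_m\le3-p_m$ for all $i$.

In (iii), the $k$th affine piece exceeds $5-k/m-3/(4m)$. Every later piece is at most this number, and so is $3-p_m$. □

We now join $L\ge m$ tasks. Take $\eta=1/(112m\sqrt L)$ and $\mathcal H=E^L$, and define

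$$C=\Big\{\big(z(\lambda^1),\dots,z(\lambda^L)\big):\ \lambda^1,\dots,\lambda^L\text{ are flows},\ \sum_l|\lambda^l|^2\le49L\Big\}.$$

This is a compact convex subset of $B(0,14\sqrt L)$. In each block $x_l$ of a point $x\in C$, the error in (4.1) is at most $1/(16m)$.

The function $f$ depends on $L$ hidden leaves $\sigma_1,\dots,\sigma_L$, while $C$ does not. Put $h=1/(4\sqrt L)$ and, for $x\in\mathcal H$,

$$u_l(x)=p_{\sigma_l}(x_l),\qquad\varphi_l(x)=\chi\big(p_{\sigma_l|1}(x_l),\dots,p_{\sigma_l|m}(x_l)\big),$$

$$d_l=\max\{\varphi_l,h\},\qquad t_l=\min\{d_l,1\}.$$

The functions $\varphi_l$ and $d_l$ are convex and $2\sqrt m$-Lipschitz in $x_l$. By Proposition 4.2 and the inequality $\varphi_l\ge3-u_l$, we have on $C$

$$h\le d_l\le5t_l\le5,\qquad t_l=\min\{1,\max\{3-u_l,h\}\}. \tag{4.2}$$

In particular, $t=(t_1,\dots,t_L)$ is $1$-Lipschitz from $C$ to the Euclidean space $\mathbb R^L$.

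Next we share out a unit budget among the tasks, in their order. For $x\in C$, let $S_0=0$, $S_l=\sum_{i\le l}t_i^2$, and

$$q_l=\min\{t_l^2,(1-S_{l-1})_+\},\qquad a_l=\frac{q_l}{d_l},\qquad w_l=\frac15(t_l-h)(1-S_{l-1})_+,$$

all evaluated at $x$. These functions are continuous on $C$. Finally, define

$$f(x,y)=\sum_{l=1}^La_l(x)\big[d_l(y)-d_l(x)\big]+\sum_{l=1}^Lw_l(x)\big[\varphi_l(y)-d_l(y)\big]. \tag{4.3}$$

The first sum will give pseudo-monotonicity. The second is nonpositive and will make the gap large.

Let $r(x)$ be the first index $l$ with $S_l(x)\ge1$, and let $r(x)=L+1$ if there is none. With $r=r(x)$, we have

$$\begin{aligned}&q_l=t_l^2\ \text{ and }\ a_l=d_l=t_l&&\text{for } l<r,\\&q_r=1-S_{r-1}\le d_r^2&&\text{if } r\le L,\\&q_l=a_l=w_l=0&&\text{for } l>r.\end{aligned}\tag{4.4}$$

Thus $\sum_lq_l=\min\{S_L,1\}$.

**Proposition 4.3** *For every $x\in C$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and $2\sqrt m$-Lipschitz on $\mathcal H$.*

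*Proof* If $w_l(x)>0$, then $d_l(x)>h$, and so $\varphi_l(x)=d_l(x)$. Hence $f(x,x)=0$.

Since $q_l\ge t_l^2(1-S_{l-1})_+$ and $d_l\le5t_l$, we have $0\le w_l\le a_l$. Up to a constant, $f(x,\cdot)$ is the sum of the functions $(a_l(x)-w_l(x))\,d_l+w_l(x)\,\varphi_l$. The $l$th of these is convex, depends only on block $l$, and is $2\sqrt m\,a_l(x)$-Lipschitz. It remains to observe that $\sum_la_l^2\le\sum_lq_l\le1$. □

**Proposition 4.4** *The function $f$ is pseudo-monotone on $C$.*

*Proof* Put $\theta_l(x)=q_l(x)/d_l(x)^2$. By (4.4), $\theta(x)$ has the form $(1,\dots,1,s,0,\dots,0)$ with $0<s\le1$. Any two such vectors are comparable coordinatewise.

For $\theta\in[0,1]^L$, let $\psi_\theta=\sum_l\theta_ld_l^2$. Then $\psi_{\theta(x)}(x)=\min\{S_L(x),1\}$, so

$$\psi_{\theta(x)}(x)\le1,\quad\text{with equality if }\theta(x)\ne(1,\dots,1). \tag{4.5}$$

Dropping the second sum in (4.3) and using $b(c-b)\le\frac12(c^2-b^2)$, we obtain

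$$2f(x,y)\le\psi_{\theta(x)}(y)-\psi_{\theta(x)}(x). \tag{4.6}$$

Now let $x,y\in C$ with $f(x,y)\ge0$, and write $\theta=\theta(x)$, $\theta'=\theta(y)$. By (4.6), $\psi_\theta(y)\ge\psi_\theta(x)$, and it suffices to prove $\psi_{\theta'}(x)\le\psi_{\theta'}(y)$. This is immediate if $\theta'=\theta$. Two cases remain.

**Case 1** $\theta'\le\theta$ and $\theta'\ne\theta$. Then (4.5) gives $\psi_{\theta'}(x)\le\psi_\theta(x)\le1=\psi_{\theta'}(y)$.

**Case 2** $\theta'\ge\theta$ and $\theta'\ne\theta$. Since every $d_l$ is positive, $\psi_{\theta'}(y)>\psi_\theta(y)\ge\psi_\theta(x)=1$. This contradicts (4.5), so the case does not occur. □

**Proposition 4.5** *For every $y\in C$, the function $f(\cdot,y)$ is $70\sqrt L$-Lipschitz on $C$.*

*Proof* By Proposition 2.3, it suffices to compare points $x,x'\in C$ with $r(x)=r(x')=r$. Put $\Delta=\|x-x'\|$, and mark quantities evaluated at $x'$ with a prime. We estimate the four terms of

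$$f(x,y)=\sum_{l<r}t_l\,d_l(y)+a_r\,d_r(y)-\min\{S_L,1\}+\sum_lw_l\,[\varphi_l(y)-d_l(y)],$$

where the second term is absent if $r=L+1$. Since $\|t-t'\|\le\Delta$ and $S_l,S_l'<1$ for $l<r$, we have

$$|S_l-S_l'|\le2\Delta\quad\text{for }l<r. \tag{4.7}$$

(a) By (4.2) and the Cauchy–Schwarz inequality, the first term changes by at most $5\sqrt L\,\Delta$.

(b) We may assume that $d_r'\le d_r$. Using (4.4), (4.7) and $q_r'\le(d_r')^2$, we get

$$|a_r-a_r'|\le\frac{|q_r-q_r'|}{d_r}+\frac{q_r'\,|d_r-d_r'|}{d_rd_r'}\le\frac{2\Delta}h+2\sqrt m\,\Delta\le10\sqrt L\,\Delta .$$

So the second term changes by at most $50\sqrt L\,\Delta$.

(c) The third term equals $-(\min\{\|t\|,1\})^2$. It changes by at most $2\Delta\le\sqrt L\,\Delta$.

(d) For $l\le\min\{r,L\}$, (4.7) gives $5|w_l-w_l'|\le|t_l-t_l'|+2\Delta t_l'$. The squares of these $t_l'$ sum to less than $2$, and the remaining $w_l,w_l'$ vanish. Hence $\|w-w'\|\le\frac15(1+2\sqrt2)\Delta\le\Delta$. Moreover,

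$$0\le d_l(y)-\varphi_l(y)\le(h-3+u_l(y))_+\le\|y_l\|.$$

So the fourth term changes by at most $\|y\|\Delta\le14\sqrt L\,\Delta$.

The four bounds add up to $70\sqrt L\,\Delta$. □

**Proposition 4.6** *If $x\in C$ and $u_l(x)<2$ for some $l$, then $\operatorname{Gap}(x)>\sqrt L/7$.*

*Proof* By (4.2), $t_l(x)=1$. So there is a first index $j$ with $S_j(x)\ge1/4$. For $i\le j$ we have $1-S_{i-1}(x)>3/4$. Therefore $w=w(x)$ satisfies

$$\|w\|\ge\frac15\cdot\frac34\Big(\frac12-h\sqrt L\Big)=\frac3{80}.$$

Define $y$ by $y_i=(3+4\sqrt L\,w_i/\|w\|)\,e_{\sigma_i}$. The vector of these $L$ coefficients has norm at most $7\sqrt L$, so $y\in C$. By (4.1) and $3\eta\le h$,

$$u_i(y)\ge3-h+4(1-\eta)\sqrt L\,w_i/\|w\|.$$

Proposition 4.2(ii) now gives $\varphi_i(y)=3-u_i(y)\le h$. Hence $d_i(y)=h$ for all $i$, and the first sum in (4.3) is nonpositive. It follows that

$$f(x,y)\le-4(1-\eta)\sqrt L\,\|w\|\le-\tfrac3{20}(1-\eta)\sqrt L<-\sqrt L/7 .\qquad□$$

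*Remark 4.1* The flow structure of $C$ is what gives (4.2). Once enough flow reaches the hidden leaf, it also passes through all the prefixes of that leaf, and the steep pieces of $\chi$ are inactive. This is why $t$ is $1$-Lipschitz on $C$, although the functions $d_l$ are only $2\sqrt m$-Lipschitz.

*Remark 4.2* The formula $f(P_Cx,y)-f(P_Cx,x)$ extends $f$ continuously to $\mathcal H\times\mathcal H$. Since $\mathcal H$ is finite-dimensional, the extension satisfies conditions $(U_1)$–$(U_3)$ of [16].

## 5 Lower bounds

By Proposition 4.6, a method must locate all $L$ hidden leaves. We show that, with high probability, it learns at most one of their $Lm$ letters per call. The induction follows the usual pattern for randomized lower bounds [11, 17].

**Theorem 5.1** *Let $\kappa\ge\mu\ge28000$, and put $L=\lfloor(\kappa/14000)^2\rfloor$ and $m=\lfloor(\mu/14000)^2\rfloor$. Then:*

(i) *$N(\mathcal P)\ge Lm$;*

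(ii) *if a call at $x$ returns the entire function $f(x,\cdot)$, at least $L$ calls are still necessary.*

*Both bounds hold on a single feasible set whose dimension is polynomial in $\kappa$.*

*Proof* We have $4\le m\le L$. Use the problems of Sect. 4 with $n=200m^2L^2$. Their dimension is $O(m^5L^2\log L)$. They are pseudo-monotone and satisfy $(A_1)$–$(A_3)$ with

$$K_0=70\sqrt L,\qquad M_0=2\sqrt m,\qquad D_0=28\sqrt L .$$

For $\varepsilon_0=\sqrt L/7$ we have

$$K_0D_0/\varepsilon_0=13720\sqrt L\le\kappa,\qquad M_0D_0/\varepsilon_0=392\sqrt m\le\mu .$$

Multiplying distances by $D/D_0$ and function values by $\varepsilon/\varepsilon_0$ therefore gives problems in $\mathcal P$. So it suffices to treat the unscaled problems with accuracy $\varepsilon_0$.

(i) Let the oracle return the subgradient of least norm. Choose the $Lm$ letters of the concatenated word $\sigma_1\cdots\sigma_L$ independently and uniformly. For each $x\in C$, fix flows $\lambda^l(x)$ representing $x$ as in the definition of $C$, say those of least Euclidean norm. This choice does not involve the hidden word.

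Consider a method making fewer than $Lm$ calls, and fix its random seed. Adding calls if necessary, we may assume that it makes exactly $Lm$ calls $(x^j,y^j)$ and returns $x^{Lm}$. For $j=(l-1)m+k$ with $1\le k\le m$, let $\mathcal E_j$ be the event

$$\pi_{\sigma_l|k}\big(\lambda^l(x^j)\big)<\frac1{4m}\quad\text{and}\quad\pi_{\sigma_l|k}\big(\lambda^l(y^j)\big)<\frac1{4m}.$$

On $\mathcal E_j$, the $j$th answer is determined by $(x^j,y^j)$ and the first $j$ letters. Indeed, (4.1) gives $u_l(x^j)<2$, so $t_l(x^j)=1$ and all terms of (4.3) with index greater than $l$ vanish. The terms with index less than $l$ involve only $\sigma_1,\dots,\sigma_{l-1}$. In the terms with index $l$, Proposition 4.2(iii) allows us to replace $\chi$ by $\chi_k$ near $x^j$ and near $y^j$. After this replacement, $\sigma_l$ enters only through its first $k$ letters.

By induction, the event $\mathcal E_1\cap\dots\cap\mathcal E_{j-1}$ is determined by the first $j-1$ letters, and on this event so is $(x^j,y^j)$. Given these letters, $\sigma_l|k$ is uniformly distributed over $n$ sibling nodes. For each of the two points, the flows through these nodes sum to at most $7\sqrt L$. By Markov's inequality, the conditional probability that $\mathcal E_j$ fails is at most $56m\sqrt L/n$.

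Thus all the events $\mathcal E_j$ hold with probability at least $1-56m^2L^{3/2}/n>3/4$. In that case $\operatorname{Gap}(x^{Lm})>\varepsilon_0$ by Proposition 4.6. Averaging over the seed, we find a hidden word for which the method fails with probability greater than $3/4$.

(ii) Argue in the same way with $L$ calls. Now let $\mathcal E_l$ be the event $\pi_{\sigma_l|1}(\lambda^l(x^l))<1/(4m)$. On this event $u_l(x^l)<2$, so the whole function $f(x^l,\cdot)$ is determined by $x^l$ and $\sigma_1,\dots,\sigma_l$. Given the earlier events and $\sigma_1,\dots,\sigma_{l-1}$, the event $\mathcal E_l$ fails with probability at most $28m\sqrt L/n$. The conclusion follows as before. □

We turn to the dual problem. Here one task is enough.

**Theorem 5.2** *If $\mu\ge100$, then $N^*(\mathcal P)=\infty$. This remains true for variational inequalities $f(x,y)=\langle F(x),y-x\rangle$ in which $F$ is $(M/D)$-Lipschitz on $C$.*

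*Proof* Given $N$, take $m=\max\{N+1,4\}$, $n=100m^2$ and $\eta=1/(80m)$ in Proposition 4.1. Let $C=\{z(\lambda):|\lambda|\le5\}$. Its diameter is at most $20$, and on it the error in (4.1) is at most $1/(16m)$.

Let $\tilde\chi$ be the convolution of $\chi$ with a smooth probability density supported in $[-\frac1{16m},\frac1{16m}]^m$. For a hidden leaf $\sigma$, define

$$u=p_\sigma,\qquad\varphi=\tilde\chi(p_{\sigma|1},\dots,p_{\sigma|m}),\qquad F(x)=\big[\alpha+(u(x)-3)_+\big]\nabla\varphi(x).$$

Here $\alpha>0$ is independent of $\sigma$, and so small that $\alpha\nabla\varphi$ is $1$-Lipschitz and bounded by $1$ on $C$ for every $\sigma$.

Since $F$ is a positive multiple of the gradient of a convex function, $f$ is pseudo-monotone. By Proposition 4.2(ii), $\nabla\varphi(x)=-\nabla u$ whenever $x\in C$ and $u(x)\ge3$. Hence

$$F=\alpha\nabla\varphi-(u-3)_+\nabla u\quad\text{on }C .$$

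So $F$ is $2$-Lipschitz and bounded by $4$ on $C$. Conditions $(A_1)$–$(A_3)$ hold with $K_0=M_0=44$ and $D_0=20$, and $2\le M_0/D_0$.

If $x=z(\lambda)$ with $|\lambda|\le5$ and $\pi_{\sigma|k}(\lambda)<1/(4m)$, then $u(x)<0.1$. By Proposition 4.2(iii), $F(x)$ is then determined by $x$ and the first $k$ letters of $\sigma$. The induction of Theorem 5.1 shows that, for uniformly random $\sigma$, a method with $N$ calls returns $x$ with $u(x)<0.1$ with probability at least $1-20m^2/n=4/5$.

For such $x$, take $y=5e_\sigma$. Then $u(y)>4.9$, and

$$\operatorname{Gap}^*(x)\ge f(y,x)=(\alpha+u(y)-3)\,(u(y)-u(x))>9>M_0D_0/100 .$$

Rescaling to the constants $M$ and $D$ turns this into $\operatorname{Gap}^*(x)>MD/100\ge\varepsilon$. As $N$ was arbitrary, the proof is complete. □

We can now state the full comparison.

**Theorem 5.3** *There are absolute constants $\mu_0,c_1,c_2>0$ such that, whenever $\kappa\ge\mu\ge\mu_0$,*

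$$c_1\kappa^2\mu^2\le N(\mathcal P)\le N(\mathcal D)\le c_2\kappa^2\mu^2,\qquad N^*(\mathcal P)=N^*(\mathcal D)=\infty,$$

*whereas*

$$c_1\mu^2\le N(\mathcal M)\le c_2\mu^2\log^3\kappa,\qquad c_1\mu^2\le N^*(\mathcal M)\le c_2\mu^2 .$$

*All the upper bounds are attained by deterministic methods.*

*Proof* Proposition 2.1 and Theorems 3.1, 3.2, 5.1 and 5.2 give everything except the lower bounds for $\mathcal M$. For these, take $f(x,y)=\varphi(y)-\varphi(x)$ with $\varphi$ convex and $M$-Lipschitz. Both gaps then equal $\varphi(x)-\min_C\varphi$, and one call to our oracle is simulated by two first-order calls to $\varphi$. Minimizing such functions within $\varepsilon$ on a high-dimensional ball of diameter $D$ requires $\Omega(\mu^2)$ calls, even for randomized methods [12, 17]. □

*Remark 5.1* Theorem 5.1(i) applies to extragradient methods such as those of [13, 16] when their convex subproblems are solved through the oracle of Definition 2.1. If every subproblem involving $f(x,\cdot)$ is solved at no cost, part (ii) still gives a lower bound of order $\kappa^2$. Monotone problems are solved with only a polylogarithmic dependence on $K$.

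## 6 Conclusion

For Lipschitz equilibrium problems on general bounded convex sets, pseudo-monotonicity has the same worst-case first-order complexity as the existence of a dual solution. In this sense the weakening of hypotheses in [16] costs nothing, and the expensive step is the one from monotonicity to pseudo-monotonicity.

Two limits of the result should be kept in mind. The lower bounds use specially built feasible sets, so they say nothing about a prescribed set such as a ball, or about hypotheses imposed outside $C$. Also, when a call returns the entire function $f(x,\cdot)$, our results place the complexity of the pseudo-monotone class only between the orders $\kappa^2$ and $\kappa^2\mu^2$.
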